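# THE GLOBAL NEWTON METHOD FOR LIPSCHITZ OPERATORS WITH DERIVATIVE OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an explicit damped Newton iteration for $F(x)=y$ in $\mathbb R^n$, where $F$ is locally Lipschitz and $F'$ is locally of bounded variation. Suppose that the residual $\|F-y\|$ exceeds $R$ on the boundary of a bounded domain, and that $\det F'>0$ almost everywhere in a shell $r<\|F-y\|<R$. Elsewhere the Jacobian may vanish and change sign. Then the iteration reaches any prescribed residual from all initial points of the shell, except for a set whose measure tends to zero with the step size. If the residual tolerance and then the step size are small, the iteration converges R-quadratically for most such pairs of initial point and right-hand side, even when the solutions have no convergence ball. Without the sign condition, a weighted measure of the successful initial points is asymptotically at least the Brouwer degree. For $n\ge2$, bounded variation cannot be replaced by any weaker $L^1$ modulus of continuity of $F'$.

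2020 *Mathematics Subject Classification*: 65H10, 65H20, 49M15, 26B30.

*Key words and phrases*: Newton's method, convergence ball, global convergence, measurable majorant, bounded variation, Brouwer degree.

## 1. Introduction

Let $D$ be an open subset of $\mathbb R^n$ and let $F:D\to\mathbb R^n$ be locally Lipschitz. We write $F'(x)$ for the Fréchet derivative wherever it exists. On the remaining null set, $F'$ may take any values that make it Borel and locally bounded.

We want to solve
$$F(x)=y \tag{1.1}$$
with the information $(F,F')$ used by Newton's method
$$x_{k+1}=x_k-F'(x_k)^{-1}(F(x_k)-y). \tag{1.2}$$

The local theory of (1.2) provides a ball of good initial points about a solution $x^\star$. Its radius was estimated by Traub and Woźniakowski [23] for Lipschitz derivatives, by Ferreira [12] under convex majorants, and by Argyros and Ren [5] under a pair of majorants that need not be convex. This work has two aims: to weaken the conditions on $F'$, and to widen the choice of initial points. Majorants centered at $x^\star$ limit both. They force $F'$ to be continuous at $x^\star$, and the resulting ball ends before the first singular Jacobian.

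Each limitation has been addressed before. Semismoothness replaces continuity of $F'$ in local and semilocal results [19], [17], [21]. The globalizations of Pang [18] and Ralph [20] rely on invertibility assumptions for the linearized problems. Singular Jacobians can be crossed by the global Newton method of Branin [9] and Smale [22]; see also Kellogg, Li and Yorke [16]. Hirsch and Smale [15] analyzed discrete versions for proper $C^2$ maps whose Jacobian has a fixed sign near infinity. These proofs use Sard's theorem to produce a smooth curve, which the method then follows. There are analogous path-following methods for piecewise linear maps [11], for piecewise smooth maps [2], and for smoothed nonsmooth equations [6].

In this paper we remove both limitations at once, without piecewise structure or smoothing. Let $\operatorname{adj}A$ be the adjugate matrix, so that $A\operatorname{adj}A=(\det A)I$. Given a step size $h>0$ and a tolerance $\delta>0$, we consider
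$$x_{k+1}=\begin{cases}x_k-h\operatorname{adj}F'(x_k)\,(F(x_k)-y)&\text{if }\|F(x_k)-y\|>\delta,\\[2pt] x_k-F'(x_k)^{-1}(F(x_k)-y)&\text{if }\|F(x_k)-y\|\le\delta.\end{cases}\tag{1.3}$$
The first line is an Euler step for Branin's equation. It is a Newton step with the signed damping factor $h\det F'(x_k)$, and it remains defined at singular points.

Our only further smoothness assumption is that $F'$ is locally of bounded variation. Under a boundary condition, and a sign condition on the Jacobian in the shell where the iteration starts, we prove the following.

(a) For every admissible $y$ and small $h$, the tolerance $\delta$ is reached from most points of the shell, in $O(1/h)$ steps.

(b) For small $\delta$ and then small $h$, the sequence (1.3) converges R-quadratically for most admissible pairs $(x_0,y)$.

(c) For $n\ge2$, both statements fail under every weaker $L^1$ modulus of continuity of $F'$.

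We also give a version in which the sign condition is replaced by the degree. To our knowledge, no global convergence theorem was available for this class of operators.

The difficulty is that the iteration may stall on a dense collection of tiny balls, so following a curve closely is not enough. We follow measure instead. Formally, Branin's flow preserves $\|F-y\|^{-n}dx$. We show that an Euler step for a bounded $BV$ field with bounded divergence is injective off a set of measure $o(h)$, and this makes the conservation law usable for (1.3).

Several tools come from earlier work. The injectivity proof uses Alberti's rank-one theorem [1] with an anisotropic change of scale, an idea that Bouchut [8] and Ambrosio [3] developed for transport equations. The use of maximal functions along trajectories is modeled on Crippa and De Lellis [10]. The divergence identity behind (2.10) is familiar from Heinz's construction of the degree [14].

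## 2. Convergence of the global Newton method

Norms are Euclidean norms and the associated operator norms. We write $U(x,t)$ for an open ball, $|E|$ for Lebesgue measure, and $\alpha_n=|U(0,1)|$. The letter $c$ denotes constants depending only on $n$. Convergence is called R-quadratic if $\limsup\|x_k-x^\star\|^{2^{-k}}<1$.

Fix a bounded open set $\Omega$ with $\overline\Omega\subset D$, and numbers $0<r<R$. Put $\sigma=\alpha_n(R^n-r^n)$ and
$$S_y=\{x\in\Omega:r<\|F(x)-y\|<R\},$$
$$m_y(E)=\frac1\sigma\int_{E\cap S_y}(\det F')^+\,dx,\qquad d_y=\frac1\sigma\int_{S_y}\det F'\,dx.$$
Under hypothesis (H3) below, $d_y$ is the Brouwer degree $\deg(F,\Omega,y)$; see [13].

Let $N(x_0)$ be the least $k\ge0$ such that the iterates $x_0,\dots,x_k$ of (1.3) lie in $\Omega$ and $\|F(x_k)-y\|\le\delta$. Put $N(x_0)=\infty$ if there is no such $k$. Let $G_y$ be the set of points from which (1.2) is well defined, stays in $\{x\in\Omega:\|F(x)-y\|\le\delta\}$, and converges R-quadratically to a solution of (1.1). For $0<\tau\le\infty$ define
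$$A_y=\{x_0:N(x_0)<\tau/h\},\qquad Q_y=\{x_0\in A_y:x_{N(x_0)}\in G_y\}.$$
Thus, from a point of $Q_y$, method (1.3) makes fewer than $\tau/h$ damped steps and then converges R-quadratically by full steps. These sets depend on $h,\delta,\tau$, and their defining conditions are Borel in $(x_0,y)$.

Our main result is the following.

**THEOREM 2.1.** *Let $Y\subset\mathbb R^n$ be a Borel set, and suppose that:*

(H1) *$F:D\to\mathbb R^n$ is locally Lipschitz;*

(H2) *$F'$ is locally of bounded variation, that is, the second distributional derivatives of $F$ are locally finite measures;*

(H3) *$\|F(x)-y\|>R$ for all $x\in\partial\Omega$ and $y\in Y$.*

*Let $0<\delta\le r$ and $0<\tau\le\infty$. Then for every $y\in Y$,*
$$\liminf_{h\to0}m_y(A_y)\ge d_y-\frac{|\Omega|}{n\alpha_n\delta^n\tau}. \tag{2.1}$$
*There are $C,\delta_0>0$, depending only on $F,\Omega,R$, such that if also $\delta\le\delta_0$, then*
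$$\liminf_{h\to0}\int_Y m_y(Q_y)\,dy\ge\int_Y d_y\,dy-C\delta^{1/3}-\frac{|\Omega|\,(1+\log(R/\delta))}{\tau}. \tag{2.2}$$
*Suppose in addition that*

(H4) *$\det F'>0$ almost everywhere in $S_y$, for every $y\in Y$.*

*Then, with $\tau=\infty$,*
$$\lim_{h\to0}|S_y\setminus A_y|=0\quad(y\in Y),\qquad \lim_{\delta\to0}\limsup_{h\to0}\int_Y|S_y\setminus Q_y|\,dy=0. \tag{2.3}$$

Only iterates in $\Omega$ are counted. After multiplying $F$ by a smooth cutoff equal to $1$ near $\overline\Omega$, we may therefore assume that $F$ is defined on $\mathbb R^n$ and has compact support. Let $\Lambda\ge1$ bound both its Lipschitz constant and $\|F'\|$, and put $V=|D^2F|(\mathbb R^n)$.

The proof rests on four lemmas. The first supplies a measurable majorant. For a finite positive measure $\nu$, let
$$M_t\nu(x)=\sup_{0<s\le t}\frac{\nu(U(x,s))}{|U(x,s)|},\qquad M\nu=\sup_{t>0}M_t\nu.$$
If $\nu^s$ is the singular part of $\nu$, then
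$$\lambda\,|\{M\nu\ge\lambda\}|\le c\,\nu(\mathbb R^n),\qquad \limsup_{\lambda\to\infty}\lambda\,|\{M\nu\ge\lambda\}|\le c\,\nu^s(\mathbb R^n). \tag{2.4}$$
The first inequality is the Hardy–Littlewood theorem. The second follows from it by splitting off a bounded part of the density of $\nu$.

Inequalities of the next type are known [7]. We include the short proof.

**LEMMA 2.2.** *Let $m\in\{1,2\}$, and let $u:\mathbb R^n\to\mathbb R^n$ be bounded, with $D^mu$ a finite measure. Let $u_x$ be its Taylor polynomial of degree $m-1$ at $x$. For distinct $x,x'$ outside a null set, and $t=\|x-x'\|$,*
$$\|u(x')-u_x(x')\|+t\,\|u_x'-u_{x'}'\|\le c\,t^m\big(M_{3t}|D^mu|(x)+M_{3t}|D^mu|(x')\big).$$

*Proof.* First let $u$ be smooth. By Taylor's formula with integral remainder, the mean of $\|u-u_x\|$ over $U(x,2t)$ is at most $c\,t^mM_{2t}|D^mu|(x)$. The same holds at $x'$. Both balls contain $U(x,t)$, so we obtain a bound for the mean of $\|u_x-u_{x'}\|$ over $U(x,t)$. Equivalence of norms on the affine maps, after rescaling, gives the assertion with $M_{2t}$.

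In general, mollify $u$ at scale $\varepsilon<t$. The mean of $|D^mu_\varepsilon|$ over $U(x,s)$ is at most $c$ times the mean of $|D^mu|$ over $U(x,s+\varepsilon)$. The Taylor polynomials of $u_\varepsilon$ converge at almost every point, so we may let $\varepsilon\to0$. ∎

In particular, there is a Borel function $L:\mathbb R^n\to[0,\infty]$ with $|\{L>\lambda\}|\le cV/\lambda$ such that, whenever $L(x),L(x')\le\lambda<\infty$,
$$\begin{aligned}\|F'(x')-F'(x)\|&\le\lambda\|x'-x\|,\\ \|F(x')-F(x)-F'(x)(x'-x)\|&\le\lambda\|x'-x\|^2.\end{aligned}\tag{2.5}$$

The next two lemmas concern a single Euler step.

**LEMMA 2.3.** *Let $v:\mathbb R^n\to\mathbb R^n$ be a bounded Borel field such that $Dv$ is a finite measure and $\operatorname{div}v\in L^\infty$. Put $T_h(x)=x+hv(x)$. Then $T_h$ is injective on a Borel set $E_h$ with $|\mathbb R^n\setminus E_h|=o(h)$ as $h\to0$.*

*Proof.* Write $Dv=\Theta\,|Dv|$, and let $D^sv$ be the singular part of $Dv$. Alberti's theorem [1] states that $\Theta$ has rank one, say $\Theta=a\otimes b$, at $|D^sv|$-almost every point. Since $\operatorname{div}v$ has no singular part, $a\cdot b=0$ at $|D^sv|$-almost every point. If $P$ is the identity on $b^\perp$ and $Pb=\lambda b$, then $P\Theta P^{-1}=\Theta/\lambda$.

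Fix $\varepsilon>0$. It follows that at $|D^sv|$-almost every point, some invertible matrix $P$ with rational entries satisfies $\|P\Theta P^{-1}\|<\varepsilon$. By inner regularity, there are disjoint compact sets $K_1,\dots,K_p$ and invertible matrices $P_1,\dots,P_p$ such that
$$\|P_i\Theta P_i^{-1}\|<\varepsilon\ \text{ on }K_i,\qquad |D^sv|\Big(\mathbb R^n\setminus\bigcup_iK_i\Big)<\varepsilon.$$
Put $P_0=I$ and $O_0=\mathbb R^n\setminus\bigcup_iK_i$. For $i\ge1$ choose open sets $O_i\supset K_i$. For $0\le i\le p$, let $\nu_i$ be the restriction of the measure $\|P_i\Theta P_i^{-1}\|\,|Dv|$ to $O_i$. If $O_1,\dots,O_p$ are small enough, then
$$\nu_0^s(\mathbb R^n)+\sum_{i=1}^p\nu_i(\mathbb R^n)\le\varepsilon\,(2+|Dv|(\mathbb R^n)). \tag{2.6}$$
By compactness there is $\ell>0$ such that every ball of radius $\ell$ lies in one of $O_0,\dots,O_p$.

Let $M^i$ be the maximal operator formed with the ellipsoids $x+P_i^{-1}U(0,s)$. By a linear change of variables, it satisfies (2.4) with the same constant. Apply Lemma 2.2, with $m=1$, to each of the maps $\xi\mapsto P_iv(P_i^{-1}\xi)$, and discard the corresponding null sets of points $x=P_i^{-1}\xi$.

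Suppose that two distinct remaining points satisfy $T_hx=T_hx'$. Then $\|x-x'\|\le2h\sup\|v\|$. Choose $i$ with $U(x,\ell)\subset O_i$, and put $t=\|P_i(x-x')\|$. For small $h$, independently of $x$ and $x'$, the ellipsoids centered at these points with $s\le3t$ lie in $U(x,\ell)$. Hence
$$t=h\,\|P_i(v(x)-v(x'))\|\le c\,h\,t\,\big(M^i\nu_i(x)+M^i\nu_i(x')\big).$$
So one of the two points lies in $Z_i=\{M^i\nu_i\ge1/(2ch)\}$.

Thus $T_h$ is injective outside $\bigcup_iZ_i$ and a null set. By (2.4) and (2.6),
$$\limsup_{h\to0}h^{-1}\Big|\bigcup_iZ_i\Big|\le c\,\varepsilon\,(2+|Dv|(\mathbb R^n)).$$
Since $\varepsilon$ is arbitrary, a diagonal choice gives the sets $E_h$. ∎

**LEMMA 2.4.** *Let $v$ and $T_h$ be as in Lemma 2.3. Let $w\ge0$ be Lipschitz with compact support in $\Omega$. There is a function $e(h)\to0$, depending only on $v$ and $w$, with the following property for all small $h$. If $\varphi:\mathbb R^n\to[0,1]$ and $B\subset\Omega$ are Borel, $\tau>0$, and*
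$$\varphi(x)\le\varphi(T_hx)+h/\tau+\mathbf 1_B(x)\qquad(x\in\Omega), \tag{2.7}$$
*then*
$$\int\varphi\,\operatorname{div}(wv)\,dx\le\frac1\tau\int w\,dx+\frac{2^n|B|\sup w}{h}+e(h).$$

*Proof.* Let $\nabla v\in L^1$ be the density of the absolutely continuous part of $Dv$. Its trace is $\operatorname{div}v$. By the Calderón–Zygmund theorem [4, Theorem 3.83], it is the approximate differential of $v$ almost everywhere. Since $|\{\|\nabla v\|>1/h\}|=o(h)$, we may assume that $h\|\nabla v\|\le1$ on $E_h$. Define
$$q_h=\mathbf 1_{E_h}\,(w\circ T_h)\,|\det(I+h\nabla v)|.$$
Then $0\le q_h\le2^n\sup w$, and $q_h$ vanishes outside $\Omega$ for small $h$.

By Lemma 2.2, almost all of $\mathbb R^n$ is covered by an increasing sequence of sets on which $v$ is Lipschitz. The area formula on these sets, together with injectivity on $E_h$, gives
$$\int(g\circ T_h)\,q_h\,dx\le\int g\,w\,dx\qquad\text{for every Borel }g\ge0. \tag{2.8}$$

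On $E_h$ we have $\det(I+h\nabla v)=1+h\operatorname{div}v+O(h^2\|\nabla v\|^2)$. By dominated convergence,
$$\int_{\{h\|\nabla v\|\le1\}}h^2\|\nabla v\|^2\,dx=o(h).$$
Rademacher's theorem and dominated convergence also give $w\circ T_h=w+h\nabla w\cdot v+o(h)$ in $L^1$. Since $|\mathbb R^n\setminus E_h|=o(h)$, we conclude that
$$e(h):=h^{-1}\|q_h-w-h\operatorname{div}(wv)\|_{L^1}\to0.$$

Now multiply (2.7) by $q_h$ and integrate. Using (2.8) with $g=\varphi$ and with $g=1$, we obtain
$$\int\varphi\,q_h\le\int\varphi\,w+\frac h\tau\int w+2^n|B|\sup w.$$
The left side is at least $\int\varphi w+h\int\varphi\operatorname{div}(wv)-he(h)$. Cancel $\int\varphi w$ and divide by $h$. ∎

The last lemma treats the final damped step and the full steps after it. We keep the residual $z$ fixed and vary the point, because the switch in (1.3) occurs in a thin shell of residuals.

**LEMMA 2.5.** *Let $\beta>0$, $z\ne0$ and $\eta=\beta\|z\|$. For $x\in\mathbb R^n$ put*
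$$y=F(x)+z,\qquad x_0=x+h\operatorname{adj}F'(x)\,z.$$
*Let $X$ be the set of $x$ such that $F'(x)$ is invertible, $\|F'(x)^{-1}\|\le\beta$, and $\|F(x_0)-y\|\le\|z\|$. There is $h_0=h_0(n,\Lambda,\beta)>0$ such that the following holds for $h\le h_0$ and all $x\in X$ outside a set of measure at most $cV\beta^2\|z\|$.*

*The sequence (1.2) starting at $x_0$ is well defined, stays in $U(x,4\eta)$, satisfies $\|F(x_k)-y\|\le\|z\|/2$ for $k\ge1$, and converges R-quadratically to a solution of (1.1).*

*Proof.* Put $\gamma=2^{-11}$ and define
$$\lambda_k=\frac{2^k\gamma}{\beta\eta},\qquad t_0=2\eta,\qquad t_{k+1}=2\beta\lambda_{k+1}t_k^2,\qquad \theta_k=\beta\lambda_kt_k.$$
Then $\theta_0=2\gamma$, $\theta_{k+1}=8\theta_k^2$ and $t_{k+1}=4\theta_kt_k$. Hence $8\theta_k=2^{-7\cdot2^k}$, $\sum\theta_k\le4\gamma$, and $t_{k+1}\le t_k/256$.

Let $X_{-1}=X\cap\{L\le\lambda_0\}$, and recursively let $X_k=\{x\in X_{k-1}:L(x_k)\le\lambda_k\}$. For two points $x,x'$, we use $\Delta$ for the difference of corresponding quantities, and put $d=\|\Delta x\|$.

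The adjugate is bounded and Lipschitz on matrices of norm at most $\Lambda$, and $\lambda_0\|z\|=\gamma/\beta^2$. By (2.5), we can therefore choose $h_0$ so that on $X_{-1}$,
$$\|x_0-x\|\le\eta,\qquad\|\Delta x_0-\Delta x\|\le d/4.$$

*Estimates for one sequence.* Write $J=F'(x)$, $J_j=F'(x_j)$ and $s_j=x_{j+1}-x_j$. We claim that on $X_k$, for $0\le j\le k$,
$$\beta\|J_j-J\|\le9\gamma,\quad \|J_j^{-1}\|\le2\beta,\quad \|F(x_j)-y\|\le\frac{t_j}{2\beta},\quad \|s_j\|\le t_j. \tag{2.9}$$
Assume this for smaller indices. By (2.5), $\beta\|J_j-J\|\le\gamma+2\sum_{i<j}\theta_i\le9\gamma$. The Banach lemma gives the second bound. The third holds for $j=0$ by the definition of $X$. For $j\ge1$ it follows from $\|F(x_j)-y\|\le\lambda_jt_{j-1}^2$. The fourth follows from the second and third. In particular, $x_{k+1}$ is defined on $X_k$.

By (2.9) and the continuity of $F$, all assertions about the sequence hold on $\bigcap_kX_k$.

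*Separation of two sequences.* We show that $\|\Delta x_{k+1}-\Delta x\|\le d/2$ for distinct $x,x'\in X_k$. Let $m$ be the first index with $t_m<d/16$.

Suppose that $j<m$, $j\le k$ and $\|\Delta x_j-\Delta x\|\le d/4$. Then $\|\Delta x_j\|\le2d$ and $\beta\lambda_jd\le16\theta_j\le32\gamma$. Subtracting the equations $y=F(x_j)+J_js_j$ for the two sequences gives
$$\Delta y-J_j\Delta x_{j+1}=\big[F(x_j)-F(x_j')-J_j\Delta x_j\big]+(J_j-J_j')s_j'.$$
By (2.5), the right side has norm at most $4\lambda_jd^2+2\lambda_jt_jd$. Since $z$ is fixed, $\Delta y=F(x)-F(x')$, so $\|\Delta y-J\Delta x\|\le\lambda_jd^2$. Therefore
$$\|\Delta x_{j+1}-\Delta x\|\le2\beta\big(5\lambda_jd^2+2\lambda_jt_jd+\|J_j-J\|d\big)\le346\gamma d\le d/4.$$
By induction, this bound holds up to the index $\min(m,k+1)$. Any later steps change the difference by at most $2\sum_{j\ge m}t_j\le4t_m<d/4$. This proves the claim.

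*The exceptional set.* For each $k\ge0$, the map $x\mapsto x_k$ is thus injective on $X_{k-1}$, with a $2$-Lipschitz inverse. Consequently $|X_{k-1}\setminus X_k|\le2^n|\{L>\lambda_k\}|$. Including $X\setminus X_{-1}$, the discarded measure is at most
$$cV\sum_{k\ge0}\lambda_k^{-1}\le cV\beta\eta.\qquad∎$$

*Proof of Theorem 2.1.* The sets $A_y$ and $Q_y$ increase with $\tau$, so it suffices to prove (2.1) and (2.2) for finite $\tau$.

*Step 1: the weight.* Fix $y\in Y$, and put
$$\rho=\|F-y\|,\qquad v=\operatorname{adj}F'\,(y-F).$$
The damped step in (1.3) is the map $T_h$. Bounded functions of locally bounded variation form an algebra, and $v$ is constant outside a compact set. Hence $v$ is bounded and $Dv$ is a finite measure.

For smooth $F$, the columns of $\operatorname{adj}F'$ are divergence free, which gives
$$\operatorname{div}v=-n\det F'.$$
By mollification this holds in distributions for Lipschitz $F$. So Lemma 2.4 applies to $v$. Also $F'v=-\det F'\,(F-y)$, and hence $v\cdot\nabla\rho=-\rho\det F'$ almost everywhere.

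Define
$$W(t)=\begin{cases}\max(t,\delta)^{-n},&0\le t\le r,\\ (R^nt^{-n}-1)/(R^n-r^n),&r\le t\le R,\\ 0,&t\ge R.\end{cases}$$
Put $w=W(\rho)$ in $\Omega$ and $w=0$ elsewhere. By (H3), $w$ is Lipschitz with compact support in $\Omega$. Almost everywhere in $\Omega$,
$$\operatorname{div}(wv)=-\big(nW(\rho)+\rho W'(\rho)\big)\det F'=n\Big(\frac{\mathbf 1_{S_y}}{R^n-r^n}-\frac{\mathbf 1_{\{\rho<\delta\}}}{\delta^n}\Big)\det F'. \tag{2.10}$$
The corners of $W$ cause no difficulty, because $\nabla w$ and $\det F'$ vanish almost everywhere on each level set of $\rho$.

Let $I_y=(n\alpha_n)^{-1}\int w\,dx$. The bound $W(t)\le\max(t,\delta)^{-n}$ and Fubini's theorem give
$$I_y\le\frac{|\Omega|}{n\alpha_n\delta^n},\qquad\int_YI_y\,dy\le|\Omega|\,(1+\log(R/\delta)). \tag{2.11}$$

Suppose that $\varphi$ and $B$ satisfy (2.7), and that $\varphi=0$ on $\Omega\cap\{\rho\le\delta\}$. Since
$$m_y(\{\varphi<1\})\ge\frac1\sigma\int_{S_y}(1-\varphi)\det F'\,dx,$$
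Lemma 2.4 and (2.10) yield
$$m_y(\{\varphi<1\})+\frac{c\,|B|}{h\delta^n}\ge d_y-\frac{I_y}\tau-o(1). \tag{2.12}$$
The term $o(1)$ tends to zero with $h$ and does not depend on $\varphi$ or $B$.

*Step 2: proof of (2.1).* Take $\varphi=\min(1,hN/\tau)$ and $B=\emptyset$. For $x\in\Omega$, either $N(x)=0$ or $N(x)=1+N(T_hx)$, so (2.7) holds. Moreover $\{\varphi<1\}=A_y$. Now (2.1) follows from (2.11) and (2.12).

*Step 3: proof of (2.2).* This time define
$$\varphi(x)=\begin{cases}0&\text{if }N(x)=0,\\ \min(1,hN(x)/\tau)&\text{if }1\le N(x)<\infty\text{ and }T_h^{N(x)}x\in G_y,\\ 1&\text{otherwise,}\end{cases}$$
and
$$B_y=\{x:N(x)=1,\ T_hx\notin G_y\}.$$
Inequality (2.7) with $B=B_y$ is immediate when $N(x)\le1$. When $2\le N(x)<\infty$, the points $x$ and $T_hx$ lead to the same switching point, so it holds again. When $N(x)=\infty$ and $x\in\Omega$, both values of $\varphi$ equal $1$. Since $\delta\le r$, the sets $\{\varphi<1\}$ and $Q_y$ agree in $S_y$.

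Apply Fatou's lemma in $y$ to the nonnegative left side of (2.12). In view of (2.11), it remains to show that
$$\limsup_{h\to0}\frac1{h\delta^n}\int_Y|B_y|\,dy\le C\delta^{1/3}. \tag{2.13}$$

Use the variables $x$ and $z=y-F(x)$, a substitution that preserves measure. If $x\in B_y$, then
$$\|z\|>\delta,\qquad\big\|F\big(x+h\operatorname{adj}F'(x)z\big)-F(x)-z\big\|\le\delta. \tag{2.14}$$
Hence $(1-h\Lambda^n)\|z\|\le\delta$. For small $h$, this confines $z$ to a fixed shell of measure at most $Ch\delta^n$, on which $\|z\|\le2\delta$. Put $\kappa=\delta^{1/3}$ and consider two cases.

Suppose first that $\det F'(x)\le\kappa$. If $F$ is differentiable at $x$, the second vector in (2.14) equals $-(1-h\det F'(x))z+o(h)$, uniformly for $\|z\|\le2\delta$. Thus
$$\delta<\|z\|\le\delta(1+\kappa h)+o(h).$$
By dominated convergence in $x\in\Omega$, these pairs contribute at most $C\kappa$ to the left side of (2.13).

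Suppose next that $\det F'(x)>\kappa$. Then $\|F'(x)^{-1}\|\le\beta:=\Lambda^{n-1}/\kappa$, and by (2.14), $x$ belongs to the set $X$ of Lemma 2.5. By (H3), the distance from $x$ to $\partial\Omega$ is at least $(R-2\delta)/\Lambda$. On the other hand, $4\eta\le8\Lambda^{n-1}\delta^{2/3}$. So $U(x,4\eta)\subset\Omega$ if $\delta_0$ is small enough.

If the conclusion of Lemma 2.5 held at $x$, we would have $T_hx\in G_y$, contrary to $x\in B_y$. For each $z$, the points $x$ in question therefore have measure at most $C\delta/\kappa^2$. Integration over the shell shows that these pairs contribute at most $C\delta/\kappa^2$.

The two contributions add up to at most $C\delta^{1/3}$. This proves (2.13), and hence (2.2).

*Step 4: proof of (2.3).* Under (H4) we have $m_y(S_y)=d_y$. With $\tau=\infty$, inequalities (2.1) and (2.2) become
$$m_y(S_y\setminus A_y)\to0,\qquad\limsup_{h\to0}\int_Ym_y(S_y\setminus Q_y)\,dy\le C\delta^{1/3}.$$
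Lebesgue measure on $S_y$ is finite and, by (H4), absolutely continuous with respect to $m_y$. The same holds for $dx\,dy$ and $dm_y\,dy$ on $\{(x,y):y\in Y,\ x\in S_y\}$. None of these measures depends on $h$ or $\delta$, so (2.3) follows. ∎

Condition (H2) is equivalent to the local estimate $\int\|F'(x+e)-F'(x)\|\,dx=O(\|e\|)$. We now show that no larger modulus suffices.

Fix $\chi\in C_c^\infty(U(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $U(0,1/2)$. To place a *trap* in $U(p,s)$ means to replace the identity map there by
$$x\mapsto x-\chi\big((x-p)/s\big)(x-p).$$
This map sends the ball into itself, and its derivative vanishes on the *core* $U(p,s/2)$. For $n\ge2$, the damped step fixes every point of the core. Any family of disjoint traps gives a Lipschitz map $F$, with a constant $\Lambda$ depending only on $\chi$. One trap contributes $O(s^n)$ to $\|F'-I\|_{L^1}$ and $O(s^{n-1})$ to $\|F''\|_{L^1}$.

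**PROPOSITION 2.6.** *Let $n\ge2$. Let $\omega$ be increasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. Take $\Omega=U(0,5)$, $Y=U(0,1/4)$, $r=3$ and $R=4$. There is a map $F$ satisfying (H1), (H3), (H4), with $d_y=1$ on $Y$ and*
$$\int\|F'(x+e)-F'(x)\|\,dx\le C\,\omega(\|e\|)\qquad(e\in\mathbb R^n),$$
*and there is a sequence $h_j\to0$ along which, for $\tau=\infty$ and every $\delta\le1/4$,*
$$m_0(A_0)\to0,\qquad\int_Ym_y(A_y)\,dy\to0.$$

*Proof.* We place disjoint traps in $\{1<\|x\|<2\}$. Then (H1), (H3) and (H4) hold, $S_y$ is the annulus $3<\|x-y\|<4$, and $d_y=1$. The tolerance can be reached only where $\|x\|\le1/2$. Damped steps from $\Omega$ have length at most $bh$, where $b=6\Lambda^{n-1}$. Let $\pi$ be the finite measure on pairs $(x_0,y)$ obtained by adding $dm_y\,dy$ and the measure $m_0$ on $\{y=0\}$.

*One layer.* Fix $h$ and a radius $a\le2$ with $a'=a-(b+3)h>1$. Suppose that no trap meets $U(0,a)$ yet. Consider a sequence that enters $U(0,a)$ without leaving $\Omega$. From then on it moves along a line towards $y$. While $\|x\|>1$, its steps have length between $3h/4$ and $9h/4$, and each reduces $\|x\|$ by at least $3h/4$.

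Let $\xi$ be its first point with $\|\xi\|\le a-h$. Then $\|\xi\|>a-(b+1)h$. At most two earlier points lie in $U(0,a)$, and their distances from $\xi$ are between $3h/4$ and $9h/2$.

Translate the lattice $6h\mathbb Z^n$ uniformly at random. Place traps of radius $h/8$ at its points $p$ with $a-(b+2)h\le\|p\|\le a-h/2$. All of them lie in $\{a'<\|x\|<a\}$. With probability $q=\alpha_n96^{-n}$, the point $\xi$ lies in a core. In that event the earlier iterates miss all the new traps, so the sequence for the modified map stops at $\xi$.

By Fubini's theorem, some translation stops at least the fraction $q$ of the $\pi$-mass entering $U(0,a)$. The mass entering $U(0,a')$ is then at most $1-q$ times the mass entering $U(0,a)$. Traps placed later inside $U(0,a')$ do not affect this conclusion.

*All layers.* Choose $h_j$ so small that
$$j(b+3)h_j<2^{-j},\qquad j\,h_j/\omega(h_j)\le2^{-j}.$$
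For $j=1,2,\dots$ in turn, build $j$ consecutive layers for the step size $h_j$, working inwards from the radius $1+2^{1-j}$. For this step size, the $\pi$-mass reaching the tolerance is $O((1-q)^j)$.

A layer contains $O(h_j^{1-n})$ traps. Its contribution to $F'-I$ therefore has $L^1$ norm $O(h_j)$ and total variation $O(1)$. Since $\omega$ is increasing and concave, $\min(t,h)\le\omega(t)\,h/\omega(h)$. Hence
$$\int\|F'(x+e)-F'(x)\|\,dx\le C\sum_jj\min(\|e\|,h_j)\le C\,\omega(\|e\|).\qquad∎$$

**REMARK 2.7.** Without (H4), Theorem 2.1 gives a set of successful initial points of positive measure whenever the degree is positive and $h$ is small. A negative degree becomes positive on changing the sign of one equation.

Under (H4), for almost every pair $(x_0,y)$ with $y\in Y$ and $x_0\in S_y$, there are integers $i,j$ such that (1.3) converges R-quadratically with $\delta=2^{-i}$ and $h=2^{-j}$. Indeed, by (2.3) the intersection of the corresponding failure sets is null.

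**REMARK 2.8.** Unlike the ball convergence results of [5], [12], Theorem 2.1 is finite-dimensional and allows exceptional initial points. Its quadratic convergence statement also allows exceptional right-hand sides. It gives no explicit bound on how small $h$ must be.

## 3. Applications

**EXAMPLE 3.1** (reaching the convergence ball). Assume (H1)–(H4) for a single right-hand side $y$. Suppose, as in [5], [12], that $F$ is continuously differentiable near each solution $x^\star\in\Omega$, and that $F'(x^\star)$ is invertible.

By compactness there are finitely many solutions. Near each of them, the residual is comparable to $\|x-x^\star\|$, and a Newton step reduces the error to $o(\|x-x^\star\|)$. So for small $\delta$, the set $\{x\in\Omega:\|F(x)-y\|\le\delta\}$ is invariant under (1.2) and lies in the union of the convergence balls.

By (2.3), the sequence (1.3) converges superlinearly from all $x_0\in S_y$ outside a set whose measure tends to zero with $h$. No averaging over $y$ is needed here. Between the shell and the balls, $F'$ may jump, be singular on open sets, and reverse orientation.

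**EXAMPLE 3.2** (solutions with no convergence ball). Let $n\ge2$ and $0<\varepsilon<1$. Place traps with disjoint closures in $U(0,1)$, with dense union and radii satisfying $\sum s_i^{n-1}<\varepsilon$. The resulting map satisfies (H1) and (H2).

Let $Y$ be the part of $U(0,1)$ outside the closed traps, so that $|Y|\ge(1-\varepsilon)\alpha_n$. For $y\in Y$, the only solution is $x^\star=y$. Every neighborhood of this point contains a core, on which $F'=0$. Thus none of these solutions has a convergence ball, and no ball convergence theorem applies to them.

Nevertheless, (H3) and (H4) hold with $\Omega=U(0,5)$, $r=2$ and $R=3$. Consider the pairs with $y\in Y$ and $2<\|x_0-y\|<3$. The proportion of them for which (1.3) converges R-quadratically tends to one as $h\to0$ and then $\delta\to0$.

**EXAMPLE 3.3** (variational inequalities). Let $K\subset U(0,a)$ be a closed box, let $\Pi$ be the projection onto $K$, and let $H\in C^2(\mathbb R^n,\mathbb R^n)$ be arbitrary. The solutions $x\in K$ of
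$$\langle H(x),u-x\rangle\ge0\qquad\text{for all }u\in K$$
are the fixed points of $g(x)=\Pi(x-H(x))$. The components of $g$ are locally differences of convex functions, so $g'$ is locally of bounded variation.

Choose $\psi\in C_c^\infty(U(0,a+2))$ with $0\le\psi\le1$ and $\psi=1$ on $U(0,a+1)$, and put
$$F(x)=x-\psi(x)g(x).$$
Wherever $\|F(x)\|<1$, we have $\psi(x)=1$ and $F(x)=x-g(x)$. Hypotheses (H1)–(H4) hold with $Y=U(0,1)$, $r=2a+3$, any $R>r$, and $\Omega=U(0,R+2)$.

Take $y=0$ and $\delta<1$. For small $h$, method (1.3) reaches a point with $\|x-g(x)\|\le\delta$ from most points of the annulus $r<\|x_0\|<R$. For the perturbed equations $x-g(x)=y$, $y\in Y$, it converges R-quadratically for most pairs $(x_0,y)$, in the sense of (2.3). No monotonicity, $P$-matrix or strict complementarity assumption is used.

**EXAMPLE 3.4** (orientation-preserving maps). Let $F:\mathbb R^n\to\mathbb R^n$ satisfy (H1) and (H2). Suppose that $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, and that $\det F'>0$ almost everywhere.

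For bounded $Y$ and any $0<r<R$, hypotheses (H3) and (H4) hold with $\Omega$ a large ball. The pairs $(x_0,y)$ in a bounded set with $\|F(x_0)-y\|\le r$ have measure $O(r^n)$. Hence, within any bounded set of pairs, the measure of those for which (1.3) fails to converge R-quadratically tends to zero as $h\to0$ and then $\delta\to0$. No bound on $\|F'(x)^{-1}\|$ is required.
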